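# Match or Memorize?

Claude

*Autonomous unpublished manuscript*

## Sharp Sample Thresholds for Max-Margin Induction Heads

**Abstract.** On Gaussian Match-and-Copy (GMC), gradient descent can drive a minimal induction head toward the max-margin separator of its training set. We ask when this separator finds the match in a *new* sequence. We first identify it: in high dimension it is a ridge regression of the matched token on the query, with a penalty set by the context length $T$. This gives the exact boundaries between retrieval, memorization and infeasibility. If the dimension $d$ is much larger than $\log T$ and the match has correlation $\rho$, retrieval begins sharply at $2\rho^{-4}\log T$ training sequences. This number does not depend on $d$, although the head has $d^2$ parameters, and no rule for learning a key-query matrix does better. We then identify the nuclear-norm separator, which corresponds to unmerged keys and queries. For $(\log T)^4\le d\le e^{\sqrt{\log T}}$, it fits accidental overlaps between training samples and always needs more data. For weak correlations, its threshold grows like $\rho^{-7}$ instead of $\rho^{-4}$.

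## 1 Introduction

How many examples does it take to learn to match and copy? Given

> "Dr. Okafor called. Please ring Dr. \_\_\_"

an induction head looks for an earlier occurrence of the last token and copies what followed it [2]. The mechanism is useful because it works on tokens never seen in training.

Gonon, Cordonnier and Boumal [1] introduced GMC to separate this mechanism from memorization. For a minimal attention model, they prove under explicit conditions that gradient descent aligns the key-query matrix with a max-margin separator. Attention then becomes hard on the true match of every *training* sequence. But a $d\times d$ matrix can store many query-key pairs even if they are unrelated [9, 10], so a large margin does not show that retrieval has been learned. We determine when it has.

**Definition 1.1 (GMC and its max-margin heads).** Fix $C\in\mathbb R^{d\times d}$ with $\|C\|_{\rm op}\le1$.

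1. **Data** [1]. Draw independent tokens $e_1,\dots,e_T\sim\mathcal N(0,I_d)$ and a uniform index $t_0\le T-1$. The query is $q=Ce_{t_0}+\xi$, with independent noise $\xi\sim\mathcal N(0,I-CC^\top)$. The target is $e_{t_0+1}$. We call $k=e_{t_0}$ the *match*. The other tokens among $e_1,\dots,e_{T-1}$ are the *distractors* $z_1,\dots,z_{T-2}$.
2. **Model** [1]. A head $W\in\mathbb R^{d\times d}$ gives position $t\le T-1$ the score $e_t^\top Wq$ and outputs the softmax average of the successors $e_{t+1}$.
3. **Separators.** Given $n$ independent sequences, impose
$$(k_i-z_{i,t})^\top Wq_i\ge1\qquad\text{for all }i,t.\tag{1}$$
The *merged head* $\hat W_{\rm F}$ minimizes $\|W\|_{\rm F}$ under (1). An *unmerged head* $\hat W_*$ minimizes the nuclear norm $\|W\|_*$ under (1). Equivalently, it minimizes $\|W_K\|_{\rm F}^2+\|W_Q\|_{\rm F}^2$ with $W=W_K^\top W_Q$.
4. **Accuracy.** On a fresh sequence, $\operatorname{Acc}(W)=\mathbb P(k^\top Wq>\max_tz_t^\top Wq)$.

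Thus $\operatorname{Acc}(W)$ is the probability that hard attention in the direction $W$ copies the right token. We say that a head *retrieves* if its accuracy tends to $1$ in probability. A separator *memorizes* if its accuracy tends to $0$.

Except in Proposition 3.3, we let $n,d,T\to\infty$ with
$$\frac{\|C\|_{\rm F}^2}{d}\to\kappa\in(0,1],\qquad\frac dn\to\gamma\in[0,\infty],\qquad\frac{2\log T}{d}\to\theta\in[0,\infty),\qquad\log n=o(d).\tag{2}$$
The isotropic choice $C=\rho I$ has $\kappa=\rho^2$, and exact match is $C=I$.

**Contributions.**

(i) **Max-margin attention is ridge regression.** We locate the separability threshold and identify $\hat W_{\rm F}$ throughout the separable phase (Theorem 3.1).

(ii) **Retrieval versus memorization.** If $d\gg\log T$, the merged head passes from memorization to retrieval at $n=2\kappa^{-2}\log T$ (Theorem 3.2). If $n$, $d$ and $\log T$ are proportional, the transition is given by two rational functions (Theorem 3.4).

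(iii) **Optimality.** No learned key-query matrix improves the constant $\kappa^{-2}$. We also find the best constant over all architectures, and it is asymptotic to $\kappa^{-2}$ as $\kappa\to0$ (Theorem 3.5).

(iv) **The cost of unmerging.** We identify $\hat W_*$ and its sharp threshold (Theorem 4.1). For exact match it needs about $3.43$ times as many sequences as $\hat W_{\rm F}$. The ratio diverges like $\kappa^{-3/2}$ as $\kappa\to0$.

## 2 Related Work

**Implicit bias of attention.** The merged head is the limit direction in [1], both for the square loss under the assumptions made there and, following [3], for cross-entropy on the match position. The nuclear-norm problem was associated with separate keys and queries in [4, 5], and [1] leaves the unmerged case open. We study these two separators and make no new claim about optimization trajectories.

**Sample complexity of attention.** Frei and Vardi [6] bound the test error of max-margin linear attention for in-context classification. Vural et al. [7] analyze factual recall after a few gradient steps. Boncoraglio et al. [8] derive exact asymptotics for tied attention with $n\asymp d^2$ and bounded $T$. They obtain a soft-thresholded spectrum and find that factorization helps for low-rank targets. A soft threshold also appears in our Theorem 4.1, but it acts on the Gram matrix of the samples and it hurts.

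**Most closely related models.** Barnfield et al. [9] prove that a linear associative memory stores $n$ independent Gaussian pairs up to $d^2=2n\log n$. Giorlandino, Goldt and Maillard [10] obtain the same threshold with independent competitors for each query. Their model is (1) with $C=0$ and $T\approx n$, so there is nothing to generalize. Our proof shares two devices with [9]: averaging the strongest competitors, and certifying infeasibility by duality. Retrieval among exponentially many patterns with a fixed score is analyzed in [11].

Gaussian matching with known correlations is treated in [12]. With an unknown rotation, Niu, Schramm and Xu [13] match points through their inner products with known pairs. The estimator in Theorem 3.5(b) uses the same idea.

**Positioning and novelty.** Overparameterized support vector machines can coincide with minimum-norm interpolation of the labels [14, 15]. Our equivalence is different: it has a positive penalty, determined by $T$, and it holds for $n>d$ too. Once it is established, the random matrix calculation is of the kind familiar from ridge regression [16]. To our knowledge, the descriptions of both separators and their retrieval thresholds are new.

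## 3 Retrieval by the Merged Head

### 3.1 Overview and main result

Let $K,Q\in\mathbb R^{d\times n}$ have columns $k_i$ and $q_i$. The ridge regression of the match on the query is
$$W_\lambda=\operatorname*{argmin}_W\ \frac1n\sum_i\|k_i-Wq_i\|^2+\lambda\|W\|_{\rm F}^2=KQ^\top(QQ^\top+n\lambda I)^{-1}.$$

**Theorem 3.1 (The merged head is a ridge regression).** Let $\theta_{\rm sep}=\kappa+(1-\kappa)\min(1,\gamma)$. The following hold with probability tending to one.

(a) If $\theta>\theta_{\rm sep}$, the constraints (1) are infeasible.

(b) If $\theta<\theta_{\rm sep}$, they are feasible, and there is a unique $\hat\lambda>0$ such that
$$\frac1n\sum_i\|W_{\hat\lambda}q_i\|^2=2\log T.\tag{3}$$
With $\mu=\hat\lambda\|W_{\hat\lambda}\|_{\rm F}^2$, we have $\|\mu\hat W_{\rm F}-W_{\hat\lambda}\|_{\rm F}=o(\|W_{\hat\lambda}\|_{\rm F})$.

The distractors therefore matter only through their number, and longer contexts mean weaker regularization. To see why, note that a max-margin solution is a positive combination of matrices $(k_i-\bar z_i)q_i^\top$, where $\bar z_i$ is an average of top-scoring distractors. A ridge solution has the same form, with the fitted value $W_\lambda q_i$ in place of $\bar z_i$. The top-scoring distractors average to a vector of length about $\sqrt{2\log T}$ in the direction of $Wq_i$. Equation (3) makes the two descriptions agree. The proof is in Appendix B.

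### 3.2 A threshold that does not depend on the dimension

**Theorem 3.2.** Suppose that $\log T=o(d)$ and $n/(2\log T)\to\alpha\in[0,\infty]$. Then $\hat W_{\rm F}$ retrieves if $\alpha>\kappa^{-2}$ and memorizes if $\alpha<\kappa^{-2}$.

Near this threshold the head has learned almost nothing about $C$. Its rank is at most $n$, so its cosine with $C^\top$ is at most $\sqrt n/\|C\|_{\rm F}\to0$. It succeeds by using the training pairs as landmarks. The vectors $K^\top k$ and $Q^\top q$ have $n$ coordinates with correlation about $\kappa$, and this is enough to single out the match.

The same mechanism gives an exact learning curve for small $n$ and $T$.

**Proposition 3.3.** Fix $n\ge1$ and $T\ge3$, and let $d\to\infty$ with $\|C\|_{\rm F}^2/d\to\kappa$. Put $\tilde\kappa=\kappa\sqrt{(T-2)/(T-1)}$. Then, in probability,
$$\operatorname{Acc}(\hat W_{\rm F})\to\mathbb E\Big[\Phi\big(\tilde\kappa\,\chi_n+\sqrt{1-\tilde\kappa^2}\,Z\big)^{T-2}\Big].$$
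Here $\Phi$ is the normal distribution function, $\chi_n$ is a chi variable with $n$ degrees of freedom, and $Z$ is an independent standard normal.

### 3.3 The phase diagram for long contexts

For $0<u<\min(1,1/\gamma)$, define
$$S(u)=u\left[\kappa+\gamma-\kappa\gamma u-\frac{(1-u)(1-\gamma u)(\kappa+\gamma-2\kappa\gamma u)}{1-\gamma u^2}\right],\qquad R(u)=\frac{\kappa^2(1-\gamma u^2)}{\kappa+\gamma-2\kappa\gamma u}.$$

**Theorem 3.4.** Suppose that $0<\gamma<\infty$ and $0<\theta<\theta_{\rm sep}$. The equation $S(u)=\theta$ has a unique solution, and $\hat\lambda\to(1-u)(1-\gamma u)/u$. The head $\hat W_{\rm F}$ retrieves if $R(u)>\theta$ and memorizes if $R(u)<\theta$.

For example, take exact match and $n=d$. Then $R(u)=(1+u)/2$ and
$$R(u)-S(u)=\frac{(1-u)(1+3u-6u^2)}{2(1+u)}.$$
So the merged head retrieves for $\theta<(15+\sqrt{33})/24\approx0.864$. Between this value and $1$ it memorizes, even though $W=I$ retrieves.

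The transition need not be monotone in $T$. For $\kappa=1$ and $\gamma=0.92$, the values $u=0.5,\ 0.92,\ 0.98$ give
$$(S,R)\approx(0.555,\,0.770),\qquad(0.9761,\,0.9741),\qquad(0.9961,\,0.9968).$$
As the context grows, the head retrieves, then memorizes, then retrieves again. Theorems 3.2 and 3.4 and Proposition 3.3 are proved in Appendix C.

### 3.4 Optimality

A learner that knows $C$ needs no data, so for a lower bound we hide its orientation. Let $C=O_1C_0O_2$, where $C_0$ is known and $O_1,O_2$ are independent Haar orthogonal matrices. The learner sees the training sequences and their match positions.

**Theorem 3.5.** Suppose that $\log T=o(d)$ and $n/(2\log T)\to\alpha\in(0,\infty)$.

(a) If $\alpha<\kappa^{-2}$, every matrix $W$ computed from the training set has $\operatorname{Acc}(W)\to0$ in probability.

(b) Suppose also that $\limsup\|C_0\|_{\rm op}<1$, and put $\alpha_0=1/\log\frac1{1-\kappa^2}$. If $\alpha<\alpha_0$, every predictor, of any architecture, finds $t_0$ with probability tending to $0$. If $\alpha>\alpha_0$, some predictor finds it with probability tending to $1$.

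The successful predictor is attention with normalized $n$-dimensional keys and queries. The proof is in Appendix D.

## 4 Retrieval by the Unmerged Head

### 4.1 Overview and main result

For $n<d$, write $U=K(K^\top K)^{-1/2}$ and $V=Q(Q^\top Q)^{-1/2}$. The matrix
$$G=\frac{K^\top K+Q^\top Q-2dI_n}{2\sqrt{nd}}$$
records the accidental overlaps between training samples. Let $(G-cI)_+$ denote the spectral positive part of $G-cI$.

Let $X$ follow the centered semicircle law of variance $\sigma^2=(1+\kappa)/2$, and put $m_j(c)=\mathbb E(X-c)_+^j$. There is a unique $c_\kappa<2\sigma$ with $m_2(c_\kappa)=\kappa\,m_1(c_\kappa)$. Define
$$\alpha_*(\kappa)=1/m_2(c_\kappa).$$

**Theorem 4.1 (The cost of unmerging).** Suppose that $n/(2\log T)\to\alpha\in(0,\infty)$ and $(\log T)^4\le d\le e^{\sqrt{\log T}}$. Let $H=(G-\hat cI)_+$, where $\hat c$ is determined by $\|H\|_{\rm F}^2=2\log T$.

(a) Every choice of unmerged head satisfies, in probability,
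$$\left\|\frac{\hat W_*}{\|\hat W_*\|_{\rm F}}-\frac{UHV^\top}{\|H\|_{\rm F}}\right\|_{\rm F}\to0.$$

(b) It retrieves if $\alpha>\alpha_*(\kappa)$ and memorizes if $\alpha<\alpha_*(\kappa)$.

(c) For every $\kappa\in(0,1]$, we have $\alpha_*(\kappa)>\kappa^{-2}$. As $\kappa\to0$,
$$\alpha_*(\kappa)\sim\frac{105\pi}{16}\,2^{-3/4}\Big(\frac47\Big)^{7/2}\kappa^{-7/2}\approx1.73\,\kappa^{-7/2}.$$

Numerically, $\alpha_*(1)\approx3.43$. For $\kappa^{-2}<\alpha<\alpha_*(\kappa)$, both heads separate the same training set, but the test accuracy of one tends to $1$ and that of the other tends to $0$. The proof is in Appendix E.

### 4.2 Where the exponent comes from

The following picture is informal. When $d\gg n$, the training samples are nearly orthogonal. Every matrix $UMV^\top/d$, with $M$ positive semidefinite and of unit diagonal, then has margin close to $1$. The Frobenius norm selects $M=I$. The nuclear norm takes the same value on all of them, so the choice is made by terms of order $\sqrt{n/d}$.

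At that order, the margin rewards alignment with the top eigenvectors of $G$, and the distractors penalize large columns. Balancing the two gives $H$. For large $\alpha$, the square-root edge of the semicircle leaves only a fraction of order $\alpha^{-3/7}$ of the $n$ available directions. The condition $\kappa^2\alpha>1$ thus becomes $\kappa^2\alpha^{4/7}\gtrsim1$.

## 5 Conclusion

On GMC, the merged max-margin head is a ridge regression. When $d\gg\log T$, it learns retrieval from the fewest sequences possible for a key-query matrix. The unmerged head gains a vanishing amount of normalized margin by fitting overlaps between samples, and this changes the exponent of its sample complexity.

Open questions include the behavior exactly at the thresholds, the unmerged head outside the range of dimensions in Theorem 4.1, and whether the gap between the two heads persists when the previous-token head is trained as well.

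## Appendix A. Notation and Preliminaries

Put
$$b=\sqrt{2\log T},\qquad r=\min(n,d),\qquad L=1+d/n,\qquad\operatorname{snr}(W)=\frac{\operatorname{tr}(WC)}{\|W\|_{\rm F}}.$$
Then $d\le rL\le2d$ and $b=O(\sqrt d)$. The canonical basis of $\mathbb R^n$ is $(\delta_i)$. Estimates written with $O$, $o$ or $\asymp$ hold with probability tending to one, uniformly in the sample index $i$. Matrix-valued error terms are measured in operator norm. We write $O_{\mathbb P}(1)$ for a tight sequence.

We use the following standard facts.

- **(F1)** $\|K\|_{\rm op}^2,\|Q\|_{\rm op}^2\le3nL$. If $n=o(d)$, Bernstein's inequality and a net argument [17] show that $K^\top K/d$ and $Q^\top Q/d$ equal $I+O(\sqrt{n/d})$, and that $Q^\top CK/d=\kappa I+o(1)$. In that case $V^\top CU=\kappa I+o(1)$.
- **(F2)** If $0<\gamma<\infty$, the spectral law of $QQ^\top/n$ converges to the Marchenko–Pastur law $\nu_\gamma$ [18]. It has moments $1$ and $1+\gamma$, and mass $(1-1/\gamma)_+$ at zero. For $\lambda>0$, the integral $m=\int(x+\lambda)^{-1}d\nu_\gamma$ satisfies $\gamma\lambda m^2+(1-\gamma+\lambda)m=1$. If $\gamma\in\{0,\infty\}$, all nonzero eigenvalues of $QQ^\top/n$ are $(1+o(1))L$.
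- **(F3)** [19] Let $Z\in\mathbb R^{N\times n}$ be standard Gaussian, with $n\to\infty$ and $n/N\to0$. Let $\Lambda\succeq0$ have bounded operator norm and $\operatorname{tr}\Lambda^2/N\to v$. Then the spectral law of $(Z^\top\Lambda Z-(\operatorname{tr}\Lambda)I)/\sqrt{nN}$ converges to the semicircle law of variance $v$.

**Lemma A.1 (Test criterion).** Let $W\neq0$ be independent of the test sequence, with $\|W\|_{\rm op}=o(\|W\|_{\rm F})$. Then
$$\frac{k^\top Wq}{\|Wq\|}=(1+o(1))\operatorname{snr}(W)+O_{\mathbb P}(1).\tag{4}$$
If $\operatorname{snr}(W)/b\to\ell\in[0,\infty]$, then $\operatorname{Acc}(W)\to1$ when $\ell>1$ and $\operatorname{Acc}(W)\to0$ when $\ell<1$.

*Proof.* Normalize $\|W\|_{\rm F}=1$. The variable $\|Wq\|^2$ has mean $1$ and variance at most $2\|W\|_{\rm op}^2$. The variable $k^\top Wq$ has mean $\operatorname{tr}(WC)$ and variance $1+\operatorname{tr}(WCWC)\le2$. This gives (4). Given $(k,q)$, the ratios $z_t^\top Wq/\|Wq\|$ are independent standard normals, so their maximum is $(1+o(1))b$. ∎

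Both separators vanish on the orthogonal complement of the range of $Q$. Indeed, if $P$ projects onto that range and $WP\ne W$, then $WP$ has the same margins as $W$ and is strictly smaller in either norm. For two matrices with this property and unit Frobenius norm,
$$|\operatorname{snr}(W)-\operatorname{snr}(W')|\le\|W-W'\|_*\le\sqrt r\,\|W-W'\|_{\rm F}.\tag{5}$$

**Lemma A.2 (Equal diagonal entries).** Let $\Sigma\succeq0$ be a random $n\times n$ matrix whose law is invariant under orthogonal conjugation. Then
$$\max_i\Big|\sqrt{\Sigma_{ii}}-\sqrt{\operatorname{tr}\Sigma/n}\Big|=O\Big(\sqrt{\|\Sigma\|_{\rm op}\log n/n}\Big).$$

*Proof.* Conjugate $\Sigma$ by an independent Haar matrix and condition on $\Sigma$. Each diagonal entry becomes $\|\Sigma^{1/2}v\|^2$, with $v$ uniform on the sphere. The function $v\mapsto\|\Sigma^{1/2}v\|$ is $\|\Sigma\|_{\rm op}^{1/2}$-Lipschitz and has mean square $\operatorname{tr}\Sigma/n$. Apply concentration on the sphere [17] and a union bound. ∎

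The next lemma is a version of a classical fact about Gaussian polytopes.

**Lemma A.3 (The distractors surround a ball).** Suppose that $\log d=o(\log T)$. With probability tending to one, for every $i$, the convex hull of $(z_{i,t})_t$ contains the centered ball of radius $b\,(1-O(\log d/\log T))$.

*Proof.* Let $x=\sqrt{b^2-8\log d}$. Since $x=O(\sqrt d)$, the Gaussian tail lower bound gives $(T-2)(1-\Phi(x))\ge d^3$ eventually. So for a fixed $i$ and a fixed unit vector $v$, the event $\max_t\langle z_{i,t},v\rangle<x$ has probability at most $e^{-d^3}$.

Take a union bound over $i$ and over a $d^{-2}$-net of the sphere with at most $(3d^2)^d$ points. All $nT=e^{O(d)}$ tokens have norm at most $d$ with probability tending to one. Hence every hull has support function at least $x-1/d$ on the whole sphere. ∎

## Appendix B. Proof of Theorem 3.1

**Step 1: Spectral formulas.** Write the singular value decomposition $Q=\sum_{j\le r}\sqrt{nx_j}\,w_jv_j^\top$. Put
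$$p_j=\|Kv_j\|^2/n,\qquad s_j=\sqrt{x_j/n}\;w_j^\top CKv_j,\qquad f(\lambda)=\tfrac1n\|W_\lambda Q\|_{\rm F}^2.$$
By (F1), $x_j,p_j\le3L$. Direct substitution gives
$$f(\lambda)=\sum_j\frac{x_j^2p_j}{(x_j+\lambda)^2},\qquad\|W_\lambda\|_{\rm F}^2=\sum_j\frac{x_jp_j}{(x_j+\lambda)^2},\qquad\operatorname{tr}(W_\lambda C)=\sum_j\frac{s_j}{x_j+\lambda}.\tag{6}$$
We claim that
$$\sum_j\big|p_j-\kappa x_j-(1-\kappa)d/n\big|=o(d),\qquad\sum_j|s_j-\kappa x_j|=o(d).\tag{7}$$

Regressing $K$ on $Q$ gives $Kv_j=\sqrt{nx_j}\,C^\top w_j+g_j$, where $g_j\sim\mathcal N(0,I-C^\top C)$ is independent of $Q$. Given the singular values, each $w_j$ may be taken uniform on the sphere. Therefore:

- $\|C^\top w_j\|^2$ has mean $\kappa+o(1)$ and variance $O(1/d)$;
- $\|g_j\|^2/d$ has mean $1-\kappa+o(1)$ and variance $O(1/d)$;
- $\langle C^\top w_j,g_j\rangle$ has second moment at most $1$.

Expand $p_j$ and $s_j$ and add the expected absolute errors. Since $\sum_jx_j=(1+o(1))d$, $r\le n$ and $\sum_j\sqrt{x_j/n}=O(\sqrt d)$, Markov's inequality gives (7).

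Let $\Gamma=KQ^\top/n$. By (F2), $\sum_jx_j^2=(1+o(1))dL$. Hence (7) gives
$$f(0)=\sum_jp_j=(\theta_{\rm sep}+o(1))d,\qquad\|\Gamma\|_{\rm F}^2=\sum_jx_jp_j=(1+o(1))\,d\,(\kappa+d/n),\qquad\operatorname{tr}(\Gamma C)=(\kappa+o(1))d.\tag{8}$$

**Step 2: Infeasibility.** Suppose that $\theta>\theta_{\rm sep}$. Let $\Pi=\sum_jv_jv_j^\top$ and $\hat k_i=K\Pi\delta_i$. The law of $(K,Q)$ is invariant under $(K,Q)\mapsto(KO,QO)$ for orthogonal $O$. So Lemma A.2 applies to $\Pi K^\top K\Pi/d$, and its error term is
$$O\big(\sqrt{L\log n/d}\big)=O\big(\sqrt{\log n/d+\log n/n}\big)=o(1).\tag{9}$$
Thus $\|\hat k_i\|^2=(\theta_{\rm sep}+o(1))d$. By Lemma A.3, each $\hat k_i$ lies in the convex hull of the distractors of sample $i$. A feasible $W$ would then satisfy $\langle W,\sum_i(k_i-\hat k_i)q_i^\top\rangle\ge n$. But this sum is $K(I-\Pi)Q^\top=0$. This proves (a).

**Step 3: The size of the penalty.** From now on, suppose that $\theta<\theta_{\rm sep}$. The function $f$ decreases strictly from $f(0)>b^2$ to $0$, so $\hat\lambda$ exists and is unique. Write $\lambda=\hat\lambda$ and $W=W_{\hat\lambda}$, with $W=0$ on the exceptional event. For $\eta>0$,
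$$f(0)-f(\eta L)\le6L\sum_j\frac{\eta L}{x_j+\eta L}\le\frac{12d}{r}\sum_j\frac{\eta}{x_j/L+\eta}.$$
By (F2), the empirical law of the numbers $x_j/L$ has a limit with no atom at zero. So $f(\eta L)>b^2$ for a small fixed $\eta$, which gives $\lambda\ge\eta L$. Consequently $x_j+\lambda\asymp\lambda$ for all $j$.

By (8), Cauchy–Schwarz and $x_j\le3L$, we have $\sum_jx_j^2p_j\asymp dL^2$. Inserting this in $f(\lambda)=b^2$ gives $\lambda\asymp L\sqrt d/b$. Then (6), (8) and $\lambda\|W\|_{\rm op}\le\|\Gamma\|_{\rm op}\le3L$ give
$$\lambda\|W\|_{\rm F}\asymp\sqrt{dL},\qquad\mu\asymp b\sqrt d,\qquad\|W\|_{\rm op}=O(b/\sqrt d)=O(\|W\|_{\rm F}/\sqrt r).\tag{10}$$

**Step 4: The ridge solution has margin almost $\mu$.** Now put $\hat k_i=Wq_i$. The normal equation is
$$\frac1n\sum_i(k_i-\hat k_i)q_i^\top=\lambda W.\tag{11}$$
Pairing it with $W$ gives $\frac1n\sum_i\langle k_i,\hat k_i\rangle=b^2+\mu$.

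The matrix $W$ is unchanged under $(K,Q)\mapsto(KO,QO)$. So Lemma A.2 applies to the Gram matrices of $WQ/b$ and of $K/\sqrt d\pm WQ/b$. By (10), its error term is again (9). Polarization yields
$$\|\hat k_i\|=(1+o(1))b,\qquad\langle k_i,\hat k_i\rangle=b^2+\mu+o(b\sqrt d).$$
The distractors are independent of $(K,Q)$. A union bound and $\log n=o(d)$ therefore give
$$\max_t\langle z_{i,t},\hat k_i\rangle\le\|\hat k_i\|\sqrt{2\log(nT)}=b^2+o(b\sqrt d).$$
By (10), all margins of $W$ are at least $(1-o(1))\mu$. Thus (1) is feasible and
$$\|\mu\hat W_{\rm F}\|_{\rm F}\le(1+o(1))\|W\|_{\rm F}.\tag{12}$$

**Step 5: A dual certificate.** Let $J=\lceil b\rceil$. Let $\bar z_i$ be the average of the $J$ distractors of sample $i$ with the largest inner products with $\hat k_i$. Condition on $(K,Q)$.

The component of $\bar z_i$ along $\hat k_i$ is the mean $\zeta$ of the $J$ largest among $T-2$ standard normals. For any fixed $\eta\in(0,1)$, polynomially many of these normals exceed $(1-\eta)b$ and none exceeds $b$, with probability tending to one. So $\zeta/b\to1$ in probability. As a $1$-Lipschitz function of a Gaussian vector, $\zeta$ has variance at most $1$. Hence $\mathbb E(\zeta-b)^2=o(b^2)$.

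The selection does not involve the components orthogonal to $\hat k_i$, so their average has mean square $(d-1)/J=o(d)$. By Markov's inequality, $\frac1n\sum_i\|\bar z_i-\hat k_i\|^2=o(d)$.

Set $D=\frac1n\sum_i(k_i-\bar z_i)q_i^\top$. By (11) and (10),
$$\|D-\lambda W\|_{\rm F}\le\frac{\|Q\|_{\rm op}}n\Big(\sum_i\|\bar z_i-\hat k_i\|^2\Big)^{1/2}=o(\sqrt{dL})=o(\lambda\|W\|_{\rm F}).$$
The matrix $D$ is an average of constraint matrices, so $\langle\hat W_{\rm F},D\rangle\ge1$. Together with (12), this gives $\langle\mu\hat W_{\rm F},W\rangle\ge(1-o(1))\|W\|_{\rm F}^2$. Expanding $\|\mu\hat W_{\rm F}-W\|_{\rm F}^2$ and using (12) again proves (b). ∎

## Appendix C. Test Accuracy of the Merged Head

When $\theta<\theta_{\rm sep}$, Theorem 3.1, (10) and (5) give
$$\|\hat W_{\rm F}\|_{\rm op}=o(\|\hat W_{\rm F}\|_{\rm F}),\qquad\operatorname{snr}(\hat W_{\rm F})=\operatorname{snr}(W_{\hat\lambda})+o(\sqrt r).$$
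In particular, Lemma A.1 applies to $\hat W_{\rm F}$.

**Proof of Theorem 3.2.** Here $\hat\lambda/L\asymp\sqrt d/b\to\infty$, so $\|\hat\lambda W_{\hat\lambda}-\Gamma\|_{\rm F}=o(\|\Gamma\|_{\rm F})$. By (8),
$$\operatorname{snr}(\Gamma)=(1+o(1))\Big(\frac1{\kappa^2n}+\frac1{\kappa d}\Big)^{-1/2}\asymp\sqrt r.$$
By (5), $\operatorname{snr}(\hat W_{\rm F})/b\to\kappa\sqrt\alpha$. Lemma A.1 concludes. ∎

**Proof of Theorem 3.4.** For $\lambda>0$, let $u=\int\frac x{x+\lambda}d\nu_\gamma$. This is a decreasing bijection onto $(0,\min(1,1/\gamma))$. The equation in (F2) becomes
$$\lambda=\frac{(1-u)(1-\gamma u)}u,\qquad\text{so}\qquad\frac{du}{d\lambda}=-\frac{u^2}{1-\gamma u^2}.$$
Define
$$a(\lambda)=\int\frac{x(\kappa x+(1-\kappa)\gamma)}{x+\lambda}\,d\nu_\gamma=\kappa(1-\lambda u)+(1-\kappa)\gamma u=(\kappa+\gamma)u-\kappa\gamma u^2.$$
By (6) and (7), locally uniformly in $\lambda>0$,
$$\frac{\operatorname{tr}(W_\lambda C)}d\to\kappa u,\qquad\frac{\|W_\lambda\|_{\rm F}^2}d\to-a'(\lambda)=\frac{u^2(\kappa+\gamma-2\kappa\gamma u)}{1-\gamma u^2},\qquad\frac{f(\lambda)}d\to a(\lambda)+\lambda a'(\lambda)=S(u).$$
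The last limit equals $\int\frac{x^2}{(x+\lambda)^2}(\kappa x+(1-\kappa)\gamma)\,d\nu_\gamma$, which decreases strictly from $\theta_{\rm sep}$ to $0$ as $\lambda$ increases. This proves that $u$ is unique and that $\hat\lambda$ converges as stated. Then $\operatorname{snr}(\hat W_{\rm F})/b\to\sqrt{R(u)/\theta}$, and Lemma A.1 concludes. ∎

**Proof of Proposition 3.3.** Let $m=T-2$ and $X_{i,t}=(k_i-z_{i,t})q_i^\top$. The Gram matrix of the $X_{i,t}/d$ converges to $I_n\otimes(I_m+\mathbf 1\mathbf 1^\top)$. So the combination $\sum y_{i,t}X_{i,t}$ whose margins all equal $1$ has $d^2y_{i,t}\to1/(m+1)$. Its coefficients are eventually positive, so it is $\hat W_{\rm F}$ by the KKT conditions.

Let $\bar z_i$ now be the mean of all distractors of sample $i$. Up to a common positive factor and an error $o(1)$, a test token $e$ has score $\langle\phi(e),\psi\rangle$, where
$$\phi_i(e)=\frac{\langle e,k_i-\bar z_i\rangle}{\sqrt{d(1+1/m)}},\qquad\psi_i=\frac{\langle q,q_i\rangle}{\sqrt d}.$$
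Given the training set, these vectors are jointly Gaussian, and each has covariance tending to $I_n$. The cross-covariance of $\phi(k)$ and $\psi$ tends to $\tilde\kappa I_n$. The vectors $\phi(z_t)$ are independent of this pair and of each other. Condition on $\psi$ and divide the scores by $\|\psi\|$ to obtain the formula. ∎

## Appendix D. Proof of Theorem 3.5

Here $n=o(d)$. Put $P_K=UU^\top$ and $P_Q=VV^\top$. The training set depends on $C$ only through $(K,Q)$, and the density of $(K,Q)$ is covariant under rotations: $(OCO'^\top,O'K,OQ)$ has the law of $(C,K,Q)$ for all orthogonal $O,O'$. Hence:

$(\star)$ Given the training set, the law of $C$ is invariant under $C\mapsto OCO'^\top$ whenever $O$ fixes the columns of $Q$ and $O'$ fixes those of $K$.

**Part (a).** Let $W'$ be any matrix computed from the training set, with $\|W'\|_{\rm F}=1$. Decompose
$$C=P_QCP_K+P_Q^\perp C+P_QCP_K^\perp.$$
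By (F1), the first term has Frobenius norm $(\kappa+o(1))\sqrt n$. A Haar matrix $O$ in dimension $N$ satisfies $\mathbb E\operatorname{tr}(OM)^2=\|M\|_{\rm F}^2/N$. So by $(\star)$, each of the other two terms contributes to $\operatorname{tr}(W'C)$ a variable with second moment at most $1/(d-n)$. Therefore
$$\operatorname{snr}(W')\le(\kappa+o(1))\sqrt n.\tag{13}$$

The learner's matrix $W$, which we may assume nonzero, need not satisfy the hypothesis of Lemma A.1. Let $J=\lceil b\rceil$, and let $W'$ be $W$ with its singular values capped at the $J$-th largest. Then $\|W'\|_{\rm op}\le\|W'\|_{\rm F}/\sqrt J$. The range of $W-W'$ lies in a $J$-dimensional space $E$, and both $\|W'q\|$ and $\|(W-W')q\|$ are at most $\|Wq\|$. By (4) and (13),
$$\frac{k^\top Wq}{\|Wq\|}\le\|P_Ek\|+\frac{(k^\top W'q)_+}{\|W'q\|}\le(\kappa\sqrt\alpha+o(1))\,b,$$
where the second summand is omitted if $W'=0$. On the same scale, the best distractor scores $(1+o(1))b$. Since $\kappa\sqrt\alpha<1$, this proves (a).

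**Part (b), achievability.** Choose the position $t$ that maximizes the cosine between $U^\top e_t$ and $V^\top q$. By (F1), the match has cosine $\kappa+o(1)$. A distractor has cosine at least $x\in(0,1)$ with probability at most $(1-x^2)^{(n-1)/2}$. If $\alpha>\alpha_0$, take $x$ slightly below $\kappa$ and apply a union bound.

**Part (b), converse.** By $(\star)$, given the training set and $t_0$, the law of the test sequence is unchanged if each $P_K^\perp e_t$ and $P_Q^\perp q$ is rotated separately within its subspace. A randomized predictor therefore loses nothing by seeing only the summaries
$$(U^\top e_t,\ \|P_K^\perp e_t\|^2)\qquad\text{and}\qquad(V^\top q,\ \|P_Q^\perp q\|^2).$$

Now condition on both $C$ and the training set. Let $\mathcal L$ be the density of the summaries of a matched pair with respect to the product of their marginals. Let $\mathcal L_t$ be its value at $(e_t,q)$. Write $\mathbb E_0$ for expectation when the query is independent of the context. For any prediction $\hat t$ and any $x>0$,
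$$\mathbb P(\hat t=t_0,\ \mathcal L_{t_0}\le x)=\frac1{T-1}\sum_t\mathbb E_0\big[\mathcal L_t\,\mathbf 1_{\{\hat t=t,\ \mathcal L_t\le x\}}\big]\le\frac x{T-1}.\tag{14}$$

Factor $\mathcal L_{t_0}=\mathcal L'\mathcal L''$, where $\mathcal L'$ is the corresponding density ratio for the Gaussian pair $(U^\top k,V^\top q)$. By (F1), its canonical correlations are all $\kappa+o(1)$. So $\log\mathcal L'$ is a sum of $n$ independent terms of bounded variance, and equals $\frac n2\log\frac1{1-\kappa^2}+o(n)$.

The factor $\mathcal L''$ is the joint density of the two squared norms given the projections, divided by two $\chi^2_{d-n}$ densities. Since $\limsup\|C\|_{\rm op}<1$, there is a fixed $\eta>0$ such that, given $q$, the vector $k$ is the sum of an $\mathcal N(0,\eta I)$ vector and an independent one. Given $(U^\top k,q)$, the variable $\|P_K^\perp k\|^2$ is thus a mixture of noncentral chi-squares scaled by $\eta$. Each of these has an independent summand $\eta\chi^2_{d-n-1}$, so the density is $O(d^{-1/2})$. The same holds for $\|P_Q^\perp q\|^2$ given $(k,V^\top q)$.

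By the chain rule, the numerator of $\mathcal L''$ is $O(1/d)$. Each squared norm is marginally $\chi^2_{d-n}$, so the reciprocal of the denominator is $d\cdot O_{\mathbb P}(1)$. Hence $\mathcal L''=O_{\mathbb P}(1)$ and $\mathcal L_{t_0}\le T^{\alpha/\alpha_0+o(1)}$. Apply (14) with $x=T^s$ for some $s\in(\alpha/\alpha_0,1)$. ∎

## Appendix E. Proof of Theorem 4.1

Put
$$\varepsilon=\sqrt{n/d},\qquad\beta=b/\sqrt n,\qquad\omega=\sqrt{\log n/n}.$$
The hypotheses give $\varepsilon=O(n^{-3/2})$, $\beta^2\to1/\alpha$ and $\log d/\log T=O(\omega)$.

Write $K=\sqrt d\,UA$ and $Q=\sqrt d\,VB$, with $A,B\succ0$. Define $G_K$ and $G_Q$ by $A^2=I+\varepsilon G_K$ and $B^2=I+\varepsilon G_Q$. By (F1), both are $O(1)$. Also $G=(G_K+G_Q)/2$, and
$$A=I+\tfrac\varepsilon2G_K+O(\varepsilon^2),\qquad B=I+\tfrac\varepsilon2G_Q+O(\varepsilon^2),\qquad AB=I+\varepsilon G+O(\varepsilon^2).\tag{15}$$

Apply (F3) with $N=2d$ and with $\Lambda$ the covariance matrix of $(k,q)$, so that $v=1+\kappa$. It shows that the spectral law of $G$ converges to the law of $X$. Hence $\hat c\to c$, where $m_2(c)=1/\alpha$, and $h:=\operatorname{tr}H/n\to m_1(c)>0$. Lemma A.2, applied to $H$ and $H^2$, gives
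$$H_{ii}=h+O(\omega),\qquad\|H\delta_i\|=\beta+O(\omega).\tag{16}$$

By the remark before (5), it suffices to consider matrices $W=YV^\top/d$ with $Y\in\mathbb R^{d\times n}$. In these coordinates we minimize $\|Y\|_*$, and
$$k_i^\top Wq_i=(AU^\top YB)_{ii},\qquad b\,\|Wq_i\|=\varepsilon\beta\,\|YB\delta_i\|.$$

**Step 1: A feasible candidate.** Let $M_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$. Then $M\succeq0$ has unit diagonal, and $M=H/h+O(\omega)$. Take $Y=UM$, so that $\|Y\|_*=n$.

By (15), (16), the symmetry of $M$ and the identity $GH=H^2+\hat cH$, the match has score
$$(AMB)_{ii}=1+\varepsilon(GM)_{ii}+O(\varepsilon^2)=1+\varepsilon\big(\hat c+\beta^2/h+O(\omega)\big).$$
The candidate is independent of the distractors. By a union bound, their scores are at most
$$\sqrt{2\log(nT)}\,\|Wq_i\|=\varepsilon\big(\beta^2/h+O(\omega)\big).$$
So all margins are at least $1+\varepsilon\hat c-O(\varepsilon\omega)$.

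From now on, let $Y$ be any minimizer. Rescaling the candidate shows that
$$(1+\varepsilon\hat c)\|Y\|_*\le n+O(\varepsilon\omega n),\qquad\text{and so}\qquad\|Y\|_*\le n+o(1).\tag{17}$$
By Lemma A.3, the constraints imply
$$(AU^\top YB)_{ii}\ge1+\varepsilon\beta(1-O(\omega))\|YB\delta_i\|.\tag{18}$$

**Step 2: The diagonal of a minimizer.** Let $y_i=Y\delta_i$, $\ell_i=\|y_i\|$ and $a_i=(U^\top Y)_{ii}$. We have $\|AU^\top YB-U^\top Y\|_*=O(\varepsilon n)=o(1)$. The nuclear norm dominates the $\ell^1$ norm of the diagonal, so (18) gives $\sum_i(1-a_i)_+=o(1)$.

Let $Y=\sum_j\tau_j\phi_j\psi_j^\top$ be a singular value decomposition, and put
$$\pi_i=\frac12\sum_j\tau_j\big(\langle\phi_j,U\delta_i\rangle^2+\langle\psi_j,\delta_i\rangle^2\big).$$
Then $\pi_i\ge a_i$ and $\sum_i\pi_i\le\|Y\|_*\le n+o(1)$. It follows that $\sum_i(\pi_i-1)_+=o(1)$. Therefore
$$a_i=1+o(1),\qquad\ell_i^2=\sum_j\tau_j^2\langle\psi_j,\delta_i\rangle^2\le2\pi_i\|Y\|_{\rm op}\le3\|Y\|_{\rm F}.\tag{19}$$

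**Step 3: The duality gap.** The eigenvalues of $G-H$ are those of $G$ capped at $\hat c$. So $0\preceq I+\varepsilon(G-H)\preceq(1+\varepsilon\hat c)I$. By (15) and (17),
$$\sum_i(AU^\top YB)_{ii}=\langle Y,UAB\rangle\le n+\varepsilon\langle Y,UH\rangle+O(\varepsilon\omega n).$$
Moreover,
$$\sum_i\big|\|YB\delta_i\|-\ell_i\big|\le\sqrt n\,\|Y(B-I)\|_{\rm F}=O(\varepsilon n^{3/2})=O(1).$$
Summing (18) over $i$ now gives
$$\beta(1-O(\omega))\sum_i\ell_i\le\langle Y,UH\rangle+O(\omega n).$$
Define the unit vectors $\nu_i=UH\delta_i/\|H\delta_i\|$ and the gaps $g_i=\ell_i-\langle y_i,\nu_i\rangle\ge0$. Using (16), we obtain
$$\sum_ig_i\le O(\omega)\Big(n+\sum_i\ell_i\Big).\tag{20}$$

**Step 4: From a small gap to a small distance.** We have $\|y_i-\ell_i\nu_i\|^2=2\ell_ig_i$. Take the inner product of $y_i-\ell_i\nu_i$ with $U\delta_i$. By (19) and (16), $\langle y_i,U\delta_i\rangle=1+o(1)$ and $\langle\nu_i,U\delta_i\rangle=h/\beta+o(1)$. Hence
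$$|\ell_i-\beta/h|\le o(1)+O\big(\sqrt{\ell_ig_i}\big).$$

This has two consequences. First, $\ell_i=O(1+g_i)$, so (20) improves to $\sum_ig_i=O(\omega n)$. Second, $\|y_i-UH\delta_i/h\|^2\le o(1)+O(\ell_ig_i)$. Sum the second estimate and bound $\ell_i$ by (19):
$$\frac{\|Y-UH/h\|_{\rm F}^2}n\le o(1)+O(\omega n^{1/4})\Big(\frac{\|Y\|_{\rm F}}{\sqrt n}\Big)^{1/2}.$$
We have $\omega n^{1/4}\to0$ and $\|UH/h\|_{\rm F}\asymp\sqrt n$. So this inequality first forces $\|Y\|_{\rm F}=O(\sqrt n)$, and then gives $\|Y-UH/h\|_{\rm F}=o(\sqrt n)$. This proves (a).

**Step 5: The threshold.** Since $\|H\|_{\rm op}=O(1)$ and $\|H\|_{\rm F}=b$, part (a) shows that Lemma A.1 applies to $\hat W_*$. By (5) and (F1),
$$\frac{\operatorname{snr}(\hat W_*)}b=\frac{\operatorname{tr}(HV^\top CU)}{b^2}+o(1)\to\kappa\alpha\,m_1(c)=\frac{\kappa\,m_1(c)}{m_2(c)}.$$

The function $m_1$ is a convolution of log-concave functions, so it is log-concave. Consequently, the integrand in
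$$\frac{m_2(c)}{m_1(c)}=2\int_0^\infty\frac{m_1(c+s)}{m_1(c)}\,ds$$
is nonincreasing in $c<2\sigma$. Its support shrinks strictly as $c$ grows, so the ratio is strictly decreasing. The ratio lies between $m_1(c)$ and $2\sigma-c$, so it takes every value in $(0,\infty)$. Thus $c_\kappa$ exists and is unique.

The limit of $\operatorname{snr}(\hat W_*)/b$ is above $1$ if $c>c_\kappa$ and below $1$ if $c<c_\kappa$. Since $m_2(c)=1/\alpha$ and $m_2$ is decreasing, these cases are $\alpha>\alpha_*$ and $\alpha<\alpha_*$. This proves (b).

**Step 6: Comparison with the merged head.** At $c_\kappa$, strict Cauchy–Schwarz gives $m_2=\kappa m_1<\kappa\sqrt{m_2}$. Hence $\alpha_*>\kappa^{-2}$.

As $\kappa\to0$, we have $\sigma\to2^{-1/2}$, and $m_2(c_\kappa)<\kappa^2$ forces $\Delta:=2\sigma-c_\kappa\to0$. As $y\to0$, the semicircle density at $2\sigma-y$ is asymptotic to $\sqrt y/(\pi\sigma^{3/2})$. Integrating,
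$$m_1(c_\kappa)\sim\frac{4\Delta^{5/2}}{15\pi\sigma^{3/2}},\qquad m_2(c_\kappa)\sim\frac{16\Delta^{7/2}}{105\pi\sigma^{3/2}}.$$
The equation $m_2=\kappa m_1$ gives $\Delta\sim7\kappa/4$. Substituting in $\alpha_*=1/m_2(c_\kappa)$ proves (c). ∎
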